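# Reputation Equilibria under Arbitrary Monotone Feedback: Existence, Conditions for Uniqueness, and the Value of Withholding Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider publishes feedback on the prosocial actions of a continuum of agents, who care about the motivation that others attribute to them. Reiffers-Masson and Sundaresan established mean field equilibria for two feedbacks, full disclosure and a single threshold. We treat every monotone feedback, that is, every closed set of thresholds, with unused reports attributed to the marginal agent. Motivations are atomless on an interval with finite mean, and the cost is smooth, strictly convex and superlinear. We prove that an equilibrium exists, and that it is unique if the density is nonincreasing. With quadratic cost it is also unique for any positive smooth density on a compact interval, when the weight on reputation is below an explicit bound that does not depend on the feedback. We then study design, with quadratic cost and lowest motivation zero. If the density is nonincreasing and log-concave, full disclosure is never optimal, but no feedback, even a randomized one, induces more than $2/\sqrt\pi$ times as much extra effort. This constant is sharp. For the uniform distribution, we solve the privacy-constrained design problem over monotone feedbacks when the privacy requirement is weak or strong, and bound the loss of an explicit feedback in between.

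## 1 Introduction.

Consider an electricity utility that wants households to save power and cannot change its prices. It can still tell the neighborhood something about each household's savings. Neighbors then judge how public-spirited the household is, and the wish to be judged well becomes an incentive. The utility could publish exact savings, award one badge, award several grades, or use grades for small savings and exact figures for large ones.

Reiffers-Masson and Sundaresan [1] model this choice, building on Bénabou and Tirole [2]. Their main theorems concern two feedbacks.

- Type-A feedback discloses the action. It has a unique equilibrium.
- Type-B feedback discloses whether the action reaches one threshold. It has an equilibrium, which is unique under a monotonicity condition.

For several thresholds they derive equations for a candidate equilibrium, without an existence or uniqueness theorem. They also show that type-B can outperform type-A, and they leave open the problem of finding the best feedback under a privacy constraint.

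With several thresholds, the reputation of each grade depends on two endogenous cutoffs, some grades may be skipped, and thresholds may accumulate. We avoid the cutoff equations by expressing reputation as a function of rank. This gives one theorem for all monotone feedbacks.

### 1.1 Organization and Main Results.

Section 2 gives the model, the standing Assumption A and the rule for unused reports. Section 3 proves the main result, Theorem 3. Every monotone feedback has an equilibrium. It is unique if the density is nonincreasing, or if the cost is quadratic, the density is positive and smooth on a compact interval, and the weight on reputation is small enough.

Sections 4 and 5 assume quadratic cost and lowest motivation zero. Section 4 shows that, for nonincreasing log-concave densities, the best feedback multiplies the extra effort of full disclosure by a factor in $(1,2/\sqrt\pi]$. Section 5 solves the privacy problem of [1] over monotone feedbacks for the uniform distribution, except in an intermediate range of privacy levels, where we obtain only an approximation. Section 6 discusses related works, Section 7 discusses extensions, and Section 8 concludes.

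## 2 Model.

**Agents and actions:** An agent has a private intrinsic value, or type, $w$ with cdf $F$. She chooses an action $a\ge0$ and receives $\pi(a,w)=aw-C(a)$ plus $\beta>0$ times her reputation.

**Assumption A:**

1. $F$ is continuous and has finite mean $\mu$. Its support is an interval with endpoints $0\le\underline w<\bar w\le\infty$.
2. $C$ is continuously differentiable and strictly convex, with $C'(0)=0$ and $C'(\infty)=\infty$.

We write $I=[\underline w,\bar w)$ and $Q=F^{-1}:[0,1]\to[\underline w,\bar w]$. Without reputational concerns, type $w$ would play $a^0(w)=(C')^{-1}(w)$. *Quadratic cost* means $C(a)=\alpha a^2/2$.

**Feedback:** A *monotone feedback* is given by a closed set $\Theta\subset[0,\infty)$ containing $0$. The provider publishes the *label*
$$L(a)=\max(\Theta\cap[0,a]).$$
Type-A is $\Theta=[0,\infty)$, type-B is $\Theta=\{0,\theta\}$, and the multi-threshold feedbacks of [1] are the finite sets.

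**Reputational benefit:** Let $H$ be the distribution of labels. For $d\in\Theta$ and $\tau\in[0,1]$, put
$$q_H(d,\tau)=H([0,d))+\tau H(\{d\}),\qquad R_H(d)=\int_0^1Q(q_H(d,\tau))\,d\tau. \tag{1}$$
If $X\sim H$ and $\tau$ is an independent uniform variable, then $q_H(X,\tau)$ is uniform. Hence $\int R_H\,dH=\mu$.

**Definition 1.** A measurable profile $a(\cdot)$ with label distribution $H$ is a *mean field equilibrium* if, for almost every $w$, the action $a(w)$ maximizes $\pi(a,w)+\beta R_H(L(a))$. Profiles that agree almost everywhere are identified.

In equilibrium almost every type has a finite payoff, so $R_H$ is finite on $\Theta$. We record some standard facts.

**Lemma 2.** *Let the payoff be $\pi(a,w)+\beta R(L(a))$, with $R:\Theta\to[0,\infty)$ nondecreasing.*

1. *Any best response $a$ of type $w$ satisfies $a=\max\{L(a),a^0(w)\}$.*
2. *Every selection of best responses is nondecreasing in $w$, and only countably many types have more than one best response.*
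3. *If almost every type has a best response $a(w)$, with finite payoff, then the value $U(w)$ is locally Lipschitz on $I$ and $U'=a$ almost everywhere.*

*Parts 2 and 3 hold with any nonnegative function of the action in place of $R\circ L$.*

*Proof.* An action below $a^0(w)$ is strictly worse than $a^0(w)$. An action $a$ above $\max\{L(a),a^0(w)\}$ can be profitably lowered without changing its label. This gives part 1. Adding the optimality inequalities of two types gives $(a'-a)(w'-w)\ge0$. Types with two best responses therefore determine disjoint open intervals of actions, which gives part 2. Finally, $U$ is a supremum of nondecreasing affine functions, is finite on $I$, and has subgradient $a(w)$. ∎

We use nondecreasing versions of equilibrium profiles. The types that send label $d$ then lie between $Q(q_H(d,0))$ and $Q(q_H(d,1))$. A nondegenerate interval of this kind is a *pool*. The reputation $r(w)=R_H(L(a(w)))$ equals the mean of the pool for a pooled type, and equals $w$ almost everywhere outside the pools. It is therefore the posterior mean used in [1].

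Formula (1) attributes an unused label to the marginal type, who separates the senders of lower labels from the senders of higher ones. Some such rule is needed for uniqueness, because with unrestricted beliefs even type-A can have pooling equilibria.

## 3 Equilibria for monotone feedback schemes.

Let $\bar\theta=\inf\{t\ge0:[t,\infty)\subset\Theta\}\in[0,\infty]$ be the level above which actions are disclosed exactly.

**Theorem 3.** *Under Assumption A, the following hold for every monotone feedback.*

1. *A mean field equilibrium exists.*
2. *It is unique if $F$ is concave on $I\cap[0,C'(\bar\theta)]$. In particular, a nonincreasing density gives uniqueness for all $\Theta$ and all $\beta$.*
3. *Suppose that the cost is quadratic, $\bar w<\infty$, $F$ has a density bounded by $\bar f$, and $Q(q)+Mq^2/2$ is convex for some $M\ge0$. Then the equilibrium is unique if*
$$2\alpha\beta(\bar w-\underline w)M^2\bar f^{\,4}<1.$$

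**Remark:** For type-A we have $\bar\theta=0$ and the hypothesis of part 2 is vacuous. Theorem 3 thus contains the uniqueness statement for type-A and the existence statement for type-B in [1].

**Remark:** Part 3 applies to every positive continuously differentiable density $f$ on a compact interval, with $M=\max(f'/f^3)_+$.

### 3.1 Existence.

*Proof of Theorem 3, part 1.* Take increasing finite sets $\Theta_n\subset\Theta$ that contain $0$ and whose union is dense in $\Theta$. In game $n$ the thresholds are $\Theta_n$, and the reputation $R^n_H$ is given by (1) with the bounded function $Q_n(q)=Q(nq/(n+1))$ in place of $Q$.

*Step 1: finite games.* The function $R^n_H$ is nondecreasing in the label and continuous in $H$. The best responses of type $w$ exist and lie in the finite set $\Theta_n\cup\{a^0(w)\}$. Where the best response is unique, it is therefore locally constant in $H$. By Lemma 2 and dominated convergence, the induced label distribution is continuous in $H$. Brouwer's theorem gives a fixed point $H_n$. Let $a_n,d_n,r_n$ be the corresponding actions, labels and reputations, all nondecreasing on $I$.

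*Step 2: a limit.* Since $\mathbb E r_n\le\mu$, we have $r_n(w)\le\mu/(1-F(w))$. Comparison with the action $0$ then bounds $a_n(w)$ uniformly in $n$. By Helly's theorem, along a subsequence, $d_n\to d$ and $r_n\to r$ pointwise on $I$. Then $d(w)\in\Theta$, $a_n\to a=\max\{d,a^0\}$, and $H_n$ converges weakly to the law $H$ of $d(w)$.

*Step 3: deviations.* We claim that for each $e\in\Theta$ there are $e_n\in\Theta_n$ such that, along a subsequence,
$$e_n\to e,\qquad\liminf R^n_{H_n}(e_n)\ge R_H(e).$$
If $H(\{e\})=0$, any $e_n\to e$ works, because $H_n([0,e_n))\to H([0,e))$.

If $H(\{e\})>0$, take an open interval $J\ni e$ whose endpoints are not atoms of $H$. The $H_n$-average of $R^n_{H_n}$ on $J$ is the average of $Q_n$ over the ranks that $J$ occupies. It converges to the corresponding average of $Q$ under $H$, and the latter tends to $R_H(e)$ as $J$ shrinks to $e$. Some label in $J$ attains at least the average, so a diagonal choice proves the claim.

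*Step 4: the limit is an equilibrium.* Fix an action $t$ and let $e=L(t)$. In game $n$, the action $\max\{t,e_n\}$ earns a label at least $e_n$, and these actions converge to $t$. Hence
$$\pi(a(w),w)+\beta r(w)\ge\pi(t,w)+\beta R_H(L(t))\quad\text{for all }t\ge0,\ w\in I. \tag{2}$$
Taking $t=a(w)$ gives $r(w)\ge R_H(L(a(w)))\ge R_H(d(w))$. By Fatou's lemma, $\mathbb Er\le\mu=\mathbb ER_H(d(w))$. Both inequalities are thus equalities almost everywhere.

Since $Q$ is strictly increasing, $R_H(e)=R_H(d)<\infty$ with $e>d$ forces $H([d,e])=0$. The labels $d$ that admit such an $e$ form an $H$-null set. Therefore $L(a(w))=d(w)$ almost everywhere, and (2) is the equilibrium condition. ∎

### 3.2 Uniqueness.

Let $H_1,H_2$ be label distributions, and write $q_i=q_{H_i}$ and $h=q_1-q_2$. Let $Z_i=(X_i,\tau_i)$, where $X_i\sim H_i$, $\tau_i$ is uniform, and all four variables are independent. For integrable $\varphi\ge0$ define
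$$D(\varphi)=\mathbb E\varphi(q_1(Z_2))+\mathbb E\varphi(q_2(Z_1))-2\int_0^1\varphi .$$
Also put $J_1=\frac12\mathbb E[h(Z_1)_+^2]$ and $J_2=\frac12\mathbb E[(-h(Z_2))_+^2]$.

**Lemma 4.** *If $\varphi:[0,1]\to[0,\infty]$ is integrable, continuous, nondecreasing and convex, then $D(\varphi)\ge0$. Moreover, $D(q^2/2)=J_1+J_2$.*

*Proof.* Order the pairs $(d,\tau)$ lexicographically, so that $Z_1\ne Z_2$ almost surely. The ranks $\xi_i=q_i(Z_i)$ are independent and uniform. For fixed $z$, the events $\{Z_i<z\}\subset\{\xi_i\le q_i(z)\}$ both have probability $q_i(z)$, so they agree almost surely. It follows that $\mathbb E(q_1(Z_2)-c)_+=\mathbb P(\xi_1>c,Z_1<Z_2)$, and symmetrically. Also $2\int_0^1(q-c)_+dq=\mathbb P(\xi_1>c,\xi_2>c)$. Subtracting,
$$D((q-c)_+)=\mathbb P(\xi_2\le c<\xi_1,\ Z_1<Z_2)+\mathbb P(\xi_1\le c<\xi_2,\ Z_2<Z_1)\ge0. \tag{3}$$
The function $\varphi$ is a constant plus a nonnegative mixture of the functions $(q-c)_+$. Since $D$ vanishes on constants, Tonelli's theorem gives the first claim.

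For the second claim, integrate (3) over $c\in[0,1]$. The first term becomes $\mathbb E[(\xi_1-\xi_2)_+;\ \xi_2>q_2(Z_1)]$. Conditioning on $Z_1$ shows that this equals $J_1$. The other term equals $J_2$. ∎

Now let $a_1,a_2$ be equilibria, with labels $d_i$, label distributions $H_i$, reputations $R_i=R_{H_i}$ and values $U_i$. The loss from using the second action in the first equilibrium is
$$\varepsilon_1(w)=U_1(w)-\pi(a_2(w),w)-\beta R_1(d_2(w))\ge0.$$
Define $\varepsilon_2$ symmetrically. The terms in $\pi$ cancel in the sum, so
$$\mathbb E[\varepsilon_1+\varepsilon_2]=-\beta D(Q). \tag{4}$$
If this quantity vanishes, then $a_2(w)$ is almost everywhere a best response in the first equilibrium, and $a_1=a_2$ by Lemma 2.

*Proof of Theorem 3, part 2.* If $F$ is concave on all of $I$, then $Q$ is convex. Lemma 4 and (4) give uniqueness. This settles the case $\bar\theta=\infty$.

Let $\bar\theta<\infty$. No label $d\ge\bar\theta$ is an atom, since its senders could raise their reputation by a fixed amount with an arbitrarily small increase in action. All pools therefore lie below
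$$v=\max_iQ\big(H_i([0,\bar\theta))\big).$$
A type with a label below $\bar\theta$ has $a^0(w)<\bar\theta$. Hence $v=\underline w$ or $v\le C'(\bar\theta)$.

Suppose $v>\underline w$, and condition $F$ on $[\underline w,v]$. The conditional cdf is concave on its support. No pool straddles $v$, so the restriction of $a_i$ generates the reputation $\min\{R_i,v\}$. Each remaining agent keeps her payoff and no deviation becomes more attractive. Both restrictions are thus equilibria, and they coincide by the concave case. We are done if $v=\bar w$. Otherwise $U_1(v)=U_2(v)$ by continuity.

The same equality holds if $v=\underline w$, because then $\beta\underline w\le U_i(w)-\pi(a^0(w),w)\le\beta w$.

Above $v$, both equilibria give type $w$ the reputation $w$. Both actions are at least $a^0(w)$, where $\pi(\cdot,w)$ is decreasing. Hence
$$\tfrac12\big((U_1-U_2)^2\big)'=\big(\pi(a_1,w)-\pi(a_2,w)\big)(a_1-a_2)\le0.$$
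So $U_1=U_2$ and $a_1=a_2$ above $v$ as well. ∎

*Proof of Theorem 3, part 3.* Lemma 4 gives $-D(Q)\le M(J_1+J_2)$. We bound the left side of (4) from below in terms of $J_1+J_2$.

Put $\bar x=\sqrt{2\alpha\beta(\bar w-\underline w)}$. Comparison with the action $w/\alpha$ gives $\alpha a_i(w)-w\le\bar x$. In the first equilibrium a type $z>y$ can play $a_2(y)$, so
$$U_1(z)\ge U_1(y)-\varepsilon_1(y)+a_2(y)(z-y).$$
Since $U_1'=a_1$ is nondecreasing, optimizing over $z$ yields
$$\varepsilon_1(y)\ge\int_y^{\bar w}(a_2(y)-a_1(z))_+\,dz. \tag{5}$$

Suppose that $y<z$ and $d=d_1(z)<e=d_2(y)$. Optimality of $a_1(z)$ gives
$$\beta\big(R_1(e)-R_1(d)\big)\le\int_{a_1(z)}^{a_2(y)}(\alpha t-z)\,dt\le\bar x\,(a_2(y)-a_1(z)).$$
The slopes of $Q$ are at least $1/\bar f$, so (1) gives
$$R_1(e)-R_1(d)\ge\frac{H_1([d,e))+H_1((d,e])}{2\bar f}.$$
Insert these two bounds in (5) and use $dz\ge dF(z)/\bar f$. Reading the intervals as empty when $d_2(y)\le d_1(z)$, we obtain
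$$\mathbb E\varepsilon_1\ge\frac{\beta}{2\bar x\bar f^2}\iint_{y<z}\Big\{H_1\big([d_1(z),d_2(y))\big)+H_1\big((d_1(z),d_2(y)]\big)\Big\}\,dF(y)\,dF(z).$$

Fix a label $t$. Up to null sets, the conditions $y<z$ and $d_1(z)\le t<d_2(y)$ say that $q_2(t,1)<F(y)<F(z)<q_1(t,1)$. This event has measure $h(t,1)_+^2/2$. The second interval gives $h(t,0)_+^2/2$ in the same way. By Fubini's theorem and the convexity of $\tau\mapsto h(t,\tau)_+^2$,
$$\mathbb E\varepsilon_1\ge\frac{\beta}{4\bar x\bar f^2}\,\mathbb E\big[h(X_1,1)_+^2+h(X_1,0)_+^2\big]\ge\frac{\beta J_1}{\bar x\bar f^2}.$$
The symmetric bound holds for $\varepsilon_2$. Thus (4) gives $J_1+J_2\le M\bar x\bar f^2(J_1+J_2)$. The hypothesis says that $M\bar x\bar f^2<1$. So $J_1+J_2=0$, and (4) vanishes. ∎

### 3.3 Limits of uniqueness.

**Proposition 5.** *Let the cost be quadratic and $\bar w<\infty$. If*
$$\sqrt{2\alpha\beta}\,\big(\sqrt{\mu-\underline w}-\sqrt{\bar w-\mu}\big)\ge\bar w-\underline w,$$
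*then some type-B feedback has at least two equilibria.*

*Proof.* Take $\alpha\theta=\underline w+\sqrt{2\alpha\beta(\mu-\underline w)}$. By hypothesis, $\alpha\theta-\bar w\ge\sqrt{2\alpha\beta(\bar w-\mu)}$. The net cost $(\alpha\theta-w)^2/(2\alpha)$ of passing therefore lies between $\beta(\bar w-\mu)$ and $\beta(\mu-\underline w)$ for every type. These are the reputational gains from passing when nobody passes and when everybody passes. Both profiles are equilibria. ∎

**Remark:** If $F$ is not concave on $I$, then $Q$ lies strictly above one of its chords. On the corresponding interval of types, the conditional mean exceeds the midpoint, so Proposition 5 applies for large $\alpha\beta$. Hence, with quadratic cost, $F$ is concave on $I$ *if and only if* uniqueness holds for all monotone feedbacks, all $\alpha,\beta$, and all conditionings of $F$ on an interval.

**Remark:** Take $f(w)=1+\eta(w-\frac12)$ on $[0,1]$, with $\eta\downarrow0$. Theorem 3 gives uniqueness for $\alpha\beta<(\frac12-o(1))\eta^{-2}$. Since $\mu=\frac12+\frac\eta{12}$, Proposition 5 gives multiplicity for $\alpha\beta\ge36\eta^{-2}$. The order $M^{-2}$ in part 3 is therefore correct.

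## 4 Shaping of feedback.

From now on the cost is quadratic and $\underline w=0$. The *gain* of an equilibrium is the extra effort $\Gamma=\mathbb E[a(w)]-\mu/\alpha$. Let $\Gamma_A$ be the gain of type-A. Let $\Gamma_B$ be the supremum of the gain over type-B feedbacks and their equilibria.

We compare these with a much larger class. A *general feedback* is any Markov kernel from actions to signals. In a *Bayesian equilibrium*, each signal carries a nonnegative reputation that almost surely equals the posterior mean of $w$, and almost every type maximizes her expected payoff. Beliefs after unused signals are otherwise unrestricted. Let $\Gamma^*$ be the supremum of the gain over all general feedbacks and all their Bayesian equilibria.

**Theorem 6.** *Let Assumption A hold, with quadratic cost and $\underline w=0$.*

1. *As $\alpha\beta\to\infty$, both $\Gamma_B/\Gamma_A$ and $\Gamma^*/\Gamma_A$ converge to $\sqrt\mu/\mathbb E\sqrt w>1$.*
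2. *If $F$ has a nonincreasing log-concave density, then for all $\alpha,\beta>0$ some monotone feedback has gain strictly above $\Gamma_A$, and*
$$\Gamma^*\le\frac{2}{\sqrt\pi}\,\Gamma_A .$$

**Remark:** For the exponential distribution the limit in part 1 is $2/\sqrt\pi\approx1.128$, so the constant is best possible. The Weibull distribution with shape $1/(2j)$, $j\ge1$, has a decreasing density and limit $\binom{2j}{j}^{1/2}$. Without log-concavity there is thus no constant bound.

### 4.1 A family of feedbacks.

In the proofs we measure types in units of $\alpha\beta$ and actions in units of $\beta$. This sets $\alpha=\beta=1$ and rescales $F$. Put $x(w)=a(w)-w$ and $u(w)=U(w)-w^2/2$, and let $r(w)$ be the expected reputation of type $w$. The action $w$ is always available, so Lemma 2 gives, in every Bayesian equilibrium,
$$u\ge0,\qquad u'=x,\qquad u+x^2/2=r,\qquad\Gamma=\mathbb Ex. \tag{6}$$
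In a mean field equilibrium of a monotone feedback we also have $x\ge0$, so
$$u'=\sqrt{2(r-u)}. \tag{7}$$

For any locally bounded nondecreasing $r\ge0$, equation (7) has a solution with $u(0)=0$. Indeed, Carathéodory's theorem applies with $(r-u)_+$ in place of $r-u$, and that solution cannot overtake the nondecreasing function $r$. The right side of (7) decreases in $u$, so the distance between two solutions is nonincreasing. Where $r$ is constant, $x=u'$ falls at unit rate until it reaches zero, and then stays there. Where $r(w)=w$, we have $(x^2)'=2-2x$.

**Lemma 7.** *Let $k\ge0$, and let $0=v_0<\dots<v_k\le\bar w$ be finite. Some monotone feedback has an equilibrium with $u(0)=0$ whose pools are exactly the intervals $[v_{j-1},v_j)$.*

*Proof.* Let $r$ be the conditional mean on each of these intervals, and let $r(w)=w$ for all $w\ge v_k$. Solve (7) on $[0,\infty)$ with $u(0)=0$, and put $a=w+\sqrt{2(r-u)}$. On $[v_{j-1},v_j)$ we have $a(w)=\max\{a(v_{j-1}),w\}$. The function $a$ jumps upward at each $v_j$ with $j\ge1$, and $a'=1/x>0$ beyond $v_k$. Hence
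$$\Theta=\{0,a(v_0),\dots,a(v_{k-1})\}\cup[a(v_k),\infty)$$
produces the required pools.

The function $u+w^2/2$ is convex with right derivative $a$. Therefore
$$u(w)\ge r(z)-(a(z)-w)^2/2\quad\text{for all }w,z\ge0. \tag{8}$$
This excludes deviations to $[a(v_k),\infty)$, where the action $a(z)$ has reputation $\min\{z,\bar w\}$. For $j<k$, the label $a(v_j)$ yields at most $r(v_j)-(a(v_j)-w)_+^2/2$. This is at most $u(w)$ by (8) and the monotonicity of $u$. Finally, the label $0$ has reputation $0$ and yields at most $0\le u(w)$. ∎

For $k=0$ we recover the type-A equilibrium of [1]. Its extra effort $x_A(w)\in[0,1)$ satisfies
$$w=-x_A-\ln(1-x_A)=\sum_{j\ge2}x_A^j/j,\qquad u_A=w-x_A^2/2. \tag{9}$$
In particular $x_A(w)\le\sqrt{2w}$, and $x_A(w)\sim\sqrt{2w}$ as $w\to0$.

### 4.2 How much withholding information can achieve.

*Proof of Theorem 6, part 1.* Let $b=\alpha\beta$. In this paragraph $w$ and $\mu$ are in the original units, so the rescaled type is $w/b$. By (6), $\mathbb Ex^2\le2\mu/b$, and hence $\Gamma^*\le\sqrt{2\mu/b}$. The threshold $\sqrt{2\mu/b}$ has an equilibrium in which everybody passes, so $\Gamma_B\ge\sqrt{2\mu/b}-\mu/b$. Dominated convergence gives $\Gamma_A\sim\sqrt{2/b}\;\mathbb E\sqrt w$. The limit follows, and it exceeds one by Jensen's inequality. ∎

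*Proof of Theorem 6, part 2.* The density $f$ is positive and continuous on $I$, with $f(0)=f(0+)<\infty$. The right derivative $\rho=-(\ln f)'$ is nonnegative and nondecreasing.

*Step 1: type-A is not optimal.* Apply Lemma 7 with one pool $[0,\eta)$. Its mean is asymptotic to $\eta/2$ as $\eta\to0$. Hence $u(w)=w\sqrt\eta\,(1+o(1))$ uniformly on $(0,\eta]$, whereas $u_A(w)\le\frac{2\sqrt2}{3}w^{3/2}$. For small $\eta$ we get $u>u_A$ on $(0,\eta]$.

Beyond $\eta$, the functions $2(w-u)$ and $2(w-u_A)$ are distinct positive solutions of $s'=2-2\sqrt s$, so they never meet. Thus $\int_0^t(x-x_A)\,dw>0$ for all $t>0$. A nonincreasing density is a mixture of uniform densities on intervals $[0,t]$, so $\mathbb Ex>\mathbb Ex_A$.

*Step 2: every Bayesian equilibrium satisfies $\mathbb Ex\le(\mathbb Ex_A^2)^{1/2}$.* The reputation $r$ is an iterated conditional expectation of $w$. By Jensen's inequality,
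$$\mathbb E[r-t;\,w>t]\le\mathbb E(r-t)_+\le\mathbb E(w-t)_+=\mathbb E[w-t;\,w>t].$$
Put $\delta=u-u_A$ and $S(t)=\int_t^{\bar w}\delta f$. With (6) and (9), the last inequality reads
$$S(t)+\tfrac12\int_t^{\bar w}(x^2-x_A^2)f\le0. \tag{10}$$

Let $t_0$ be the first point of $I$ where $S\ge0$, and let $t_0=\bar w$ if there is none. We claim that
$$\int_0^{t_0}(x-x_A)f\le0. \tag{11}$$
Assume $t_0>0$, and take $t\in I$ with $t\le t_0$. Two integrations by parts give
$$\int_0^t\delta'f=\delta(t)f(t)-\delta(0)f(0)+\rho(0)S(0)-\rho(t)S(t)+\int_{(0,t]}S\,d\rho .$$
Since $\delta(0)\ge0$ and $S\le0$ on $[0,t]$,
$$\int_0^t(x-x_A)f\le-S'(t)-\rho(t)S(t). \tag{12}$$
If $t_0<\bar w$, then $S(t_0)=0$ and $S'(t_0)\ge0$, which proves (11).

If $t_0=\bar w$, let $\phi=-S/f>0$. The right side of (12) equals $f\phi'$ almost everywhere. If (11) failed, we would have $\phi'\ge\eta/f$ near $\bar w$ for some $\eta>0$. But $-\delta\le w$, so
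$$\phi(t)\le\frac1{f(t)}\int_t^{\bar w}wf(w)\,dw .$$
When $\bar w<\infty$ this bound tends to zero, which is impossible for a positive increasing function. When $\bar w=\infty$, the function $\rho$ is eventually bounded away from zero. The bound is then $O(t)$ while $1/f$ grows at least exponentially, which is again a contradiction. This proves (11).

By (10), $\int_{t_0}^{\bar w}x^2f\le\int_{t_0}^{\bar w}x_A^2f$. Together with (11) and the Cauchy–Schwarz inequality, this gives
$$\mathbb Ex\le\Big(F(t_0)\int_0^{t_0}x_A^2f\Big)^{1/2}+\Big((1-F(t_0))\int_{t_0}^{\bar w}x_A^2f\Big)^{1/2}\le(\mathbb Ex_A^2)^{1/2}.$$

*Step 3: comparison of moments.* A log-concave density has a log-concave survival function [17]. By (9), $w$ is an increasing convex function of $x_A^2$. Hence $G(z)=\mathbb P(x_A^2>z)$ is log-concave, with $G(0)=1$.

Let $m=\mathbb Ex_A^2$. The difference $G(z)-e^{-z/m}$ has integral zero and changes sign once, from positive to negative. Its integral against the decreasing function $1/(2\sqrt z)$ is therefore nonnegative, and
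$$\mathbb Ex_A=\int_0^\infty\frac{G(z)}{2\sqrt z}\,dz\ge\int_0^\infty\frac{e^{-z/m}}{2\sqrt z}\,dz=\frac{\sqrt{\pi m}}2 .$$
Combining this with Step 2 completes the proof. ∎

## 5 Optimal feedback under a privacy constraint.

The privacy measure of [1] is $V=\mathbb E[(w-r(w))^2]$. Section 5.3 of that paper asks for the feedback that maximizes aggregate action subject to $V\ge V_{\min}$. We study this problem over monotone feedbacks when $F$ is uniform on $[0,1]$. By Theorem 3 each feedback has exactly one equilibrium, so no equilibrium selection is involved.

### 5.1 Type-C feedback.

In the original units, let $b=\alpha\beta$. For $\lambda\in(0,1]$, *type-C($\lambda$)* is the feedback of Lemma 7 with the single pool $[0,\lambda)$. Its threshold set is $\{0,\theta_1\}\cup[\theta_2,\infty)$, where
$$\alpha\theta_1=\sqrt{b\lambda},\qquad\alpha\theta_2=\lambda+\sqrt{b\lambda+(\sqrt{b\lambda}-\lambda)_+^2}.$$
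It reports "fail" below $\theta_1$, "pass" on $[\theta_1,\theta_2)$, and the exact action from $\theta_2$ on. Nobody fails in equilibrium, and $V=\lambda^3/12$.

### 5.2 The provider's optimum.

**Theorem 8.** *Let $F$ be uniform on $[0,1]$ and the cost quadratic. Let $0\le V_{\min}\le1/12$ and $\nu=(12V_{\min})^{1/3}$. Among monotone feedbacks with $V\ge V_{\min}$, the following hold.*

1. *If $\nu\le b/16$, then type-C($\min\{b/16,1\}$) is optimal. For $b\le16$ its thresholds are $\theta_1=\beta/4$ and $\theta_2=3\beta/8$.*
2. *If $\nu\ge9b$, then type-C($\nu$) is optimal.*
3. *If $b/16<\nu<9b$, then the gain of type-C($\nu$) is within $K\alpha\beta^2e^{-1/b}$ of the supremum, where $K$ is an absolute constant.*

*Proof.* In rescaled units, types are uniform on $[0,T]$ with $T=1/b$. Let $\psi(s)=2-2\sqrt s$, and let $\Phi_t$ be the flow of $s'=\psi(s)$. Define
$$P(s,\ell)=\ell+(\sqrt{s+\ell}-\ell)_+^2 .$$
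This function is nondecreasing and 1-Lipschitz in $s$.

*Step 1: a state variable.* Take any monotone feedback, with equilibrium reputation $r$, and regard its pools as open intervals. Let $\hat u$ solve (7) with $\hat u(0)=0$. Distances between solutions do not increase, so $T\Gamma=u(T)-u(0)\le\hat u(T)$.

Outside the pools put $s(w)=2(w-\hat u(w))\ge0$ and $\ell=0$. In a pool $(c,c')$ put
$$\ell=w-c,\qquad p=\sqrt{s(c)+\ell},\qquad y=(p-\ell)_+,\qquad s(w)=P(s(c),\ell)=\ell+y^2 .$$
On that pool $r=(c+c')/2$. So $\hat u'$ starts at $\sqrt{s(c)+c'-c}$ and falls at unit rate until it reaches zero. It follows that $s(c')=P(s(c),c'-c)$, so the two definitions of $s$ match at the endpoints. Inside pools $s'=1+y/p-2y$ is uniformly bounded, and hence $s$ is Lipschitz. We have $s(0)=0$ and
$$\Gamma\le1-\frac{s(T)}{2T}. \tag{13}$$
Equality holds for the feedbacks of Lemma 7. For type-C with rescaled pool length $\lambda$, we have $s(T)=\Phi_{T-\lambda}(P(0,\lambda))$.

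Almost everywhere outside the pools, $s'=\psi(s)$. Inside a pool,
$$s'=\psi(s)+m\ell^2,\qquad m=\begin{cases}\dfrac{4-1/p}{\ell+2p(\sqrt s+y)}&\text{if }y>0,\\[2ex]\dfrac{2\sqrt\ell-1}{\ell^2}&\text{if }y=0.\end{cases} \tag{14}$$
For $y>0$ this follows from $s'-\psi(s)=\ell\,[2/(\sqrt s+y)-1/p]$ and $(2p-y)^2-s=\ell(4p-1)$. If $y=0$ then $\ell\ge1$. So $m\ge0$ whenever $p\ge1/4$.

We will use the following comparison principle. Let $h$ be Lipschitz with $h(0)=0$. Suppose that $h'\le0$ almost everywhere outside the pools, and that $h(w)\le h(c)$ in each pool $(c,c')$. Then $h\le0$, as one sees by splitting $\int_0^wh'$ over the pools and their complement.

*Step 2: proof of part 1.* Let $\sigma(w)=P(0,w)$ for $w\le1/16$, and $\sigma(w)=\Phi_{w-1/16}(25/256)$ afterwards. This is the state of the proposed feedback. By (14), $\sigma'\le\psi(\sigma)$. We show that
$$s\ge\sigma\quad\text{on }[0,T]. \tag{15}$$

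First, $s'\ge1$ wherever $s\le1/4$. This is clear outside the pools. Inside a pool, $s\le1/4$ gives $p\le y+\ell\le y+\frac14-y^2\le\frac12$, so $s'=1+y(1/p-2)\ge1$. Hence $s(w)\ge\min\{w,1/4\}$.

Let $h=(\sigma-s)_+$. Since $\psi$ is decreasing, $h'\le0$ almost everywhere outside the pools and wherever $p\ge1/4$. It remains to consider the initial part of a pool, where $p\le1/4$. There $c\le s(c)$, so $w\le p^2\le1/16$.

Put $A=\sqrt w$, $B=\sqrt c$ and $N=A+B^2/(A+B)-B^2>0$. Expanding $P$ gives
$$P(\sigma(c),\ell)-\sigma(w)=2\ell\Big(N-\sqrt{A^2+B^2(1-B)^2}\Big).$$
Since $A,B\le1/4$,
$$N^2-A^2-B^2(1-B)^2=\frac{A^2B^2(1-2A-2B)}{(A+B)^2}\ge0 .$$
Therefore $\sigma(w)\le P(\sigma(c),\ell)\le s(w)+h(c)$, that is, $h(w)\le h(c)$. The comparison principle gives (15).

By (13), the proposed feedback is optimal without the privacy constraint. It meets that constraint when $\nu\le b/16$, and its thresholds follow by substitution.

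*Step 3: proof of part 2.* Let $n=(\sum_j\ell_j^3)^{1/3}$, where the $\ell_j$ are the rescaled pool lengths. The privacy constraint says that $n\ge\nu/b$. In the Appendix we prove that
$$s(T)\ge\Phi_{T-n}(n)\quad\text{whenever }n\ge9. \tag{16}$$
For $s>0$ the flow satisfies
$$0<\partial_s\Phi_t\le1,\qquad\partial_t\Phi_t(s)=\psi(\Phi_t(s))=\psi(s)\,\partial_s\Phi_t(s). \tag{17}$$
So the right side of (16) has derivative $(2\sqrt n-1)\,\partial_s\Phi>0$ in $n$. At $n=\nu/b$ it is the terminal state of type-C($\nu$), because $P(0,n)=n$ for $n\ge1$. Part 2 follows from (13).

*Step 4: proof of part 3.* The function $\kappa(s)=(\sqrt s-1)e^{\sqrt s}$ satisfies $\kappa'\ge1/2$ and $\kappa(\Phi_t(s))=e^{-t}\kappa(s)$. Hence $\Phi_{T-\lambda}(P(0,\lambda))=1+O(e^{-T})$, uniformly for $\lambda\le\min\{9,T\}$. Apply this with $\lambda=\nu/b$ and $\lambda=1/16$. By (13) and (15), type-C($\nu$) loses $O(e^{-T}/T)$ even against the unconstrained optimum. Multiplying by $\beta$ restores the units. ∎

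**Remark:** Type-C is not always optimal in the intermediate range. If $\nu=b<1$, the best feasible type-C feedback has $s(T)=1$. Two successive pools of rescaled lengths $(1-\eta^3)^{1/3}$ and $\eta$ give the same privacy. They end at the state $1-\eta^3/12+O(\eta^4)$, so by Lemma 7 they do strictly better for small $\eta$.

## 6 Related works.

**Equilibria with reputational concerns:** The model, the privacy measure and the type-A formula come from [1]. For one threshold, the link between the shape of the density and uniqueness is due to Bénabou and Tirole [2,3] and Jewitt [4], and Proposition 5 uses their multiplicity mechanism. In that case [1] needs only that the reputational gap increase with the cutoff. That condition is weaker than a nonincreasing density, and Theorem 3 does not subsume it. For fully observed actions, uniqueness goes back to Mailath [5] and Ramey [6], and our rule for unused labels is in the spirit of the D1 criterion used in [6]. Theorem 3 differs from these results in covering all closed threshold sets.

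**Rank-based mean field games:** Adding two optimality conditions, as in (4), is the monotonicity method of Lasry and Lions [7]. Bayraktar and Zhang [8, Remark 3.4] verify monotonicity for convex rank rewards and absolutely continuous laws, and for the linear reward when ties are allowed. Convexity also gives uniqueness in the switching game of [9]. Lemma 4 handles convex rewards together with arbitrary atoms, which thresholds create. Part 3 of Theorem 3 applies when monotonicity fails. Our passage to the limit in Section 3.1 resembles Reny's payoff security argument [10].

**Design of ratings and labels:** Harbaugh [15] and Cartwright and Patel [16] show that reporting donations in categories can raise giving. Rayo [19] studies pooling by a seller of status signals. Immorlica, Stoddard and Syrgkanis [11] prove approximation guarantees for badges with linear costs, including a factor of two for a full leaderboard with convex status values. Xiao [12] proves that censoring low outcomes is optimal for log-concave ability densities when the market values the chosen quality rather than the type. Whitmeyer [14] shows, with linear costs, that pooling the lowest types improves welfare net of signaling costs.

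Inequality (10) is a majorization constraint of the kind used by Saeedi and Shourideh [13] and in [12]. The last step in the proof of Theorem 6 is a classical comparison with the exponential law [18]. We are not aware of earlier versions of the bound $2/\sqrt\pi$ on the gain or of the optima in Theorem 8.

## 7 Discussion and extensions.

**The remaining privacy problem.** Theorem 8 does not settle the question of [1] in full. The exact optimum for $b/16<\nu<9b$ remains open, as do other distributions and nonmonotone feedbacks. We have not optimized the constant $9$.

**Nonlinear reputational benefit.** If the benefit is $\mathbb E[g(w)\mid L]$, then $g\circ Q$ replaces $Q$ in (1) and (4). Lemma 4 gives at most one equilibrium whenever $g\circ Q$ satisfies its hypotheses.

**Learning.** For nonincreasing densities, Lemma 4 says that the game is monotone. This suggests studying whether best-response learning converges for an arbitrary threshold set.

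## 8 Conclusions.

Under Assumption A and the marginal-type rule for unused labels, every monotone feedback has an equilibrium, and a nonincreasing density makes it unique. If that density is also log-concave with support starting at zero, and the cost is quadratic, some withholding of information always helps, but it raises extra effort by less than 13 percent. For uniform types with a weak or strong privacy requirement, the best monotone feedback consists of a minimum standard, one passing grade, and exact disclosure above that grade.

## 9 Appendix: Proof of inequality (16).

We keep the notation of Section 5.2. The privacy accumulated up to type $w$ is measured by
$$n(w)=\Big(3\int_0^w\ell^2\Big)^{1/3}.$$
Then $\ell\le n(w)\le w$, and $n(T)\ge9$ by hypothesis. Let $w_0$ be the first point where $n=2$. For $w\ge w_0$ we have $n'=\ell^2/n^2$ almost everywhere.

**Two bounds on the state.** For $w\ge w_0$,
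$$s(w)>\tfrac12,\qquad s(t)\le n(w)\ \text{ for all }t\le w. \tag{18}$$
The function $\sigma$ is increasing, with $\sigma'>1/2$ while $\sigma\le1/2$. So $\sigma(2)>1/2$, and the first bound follows from (15).

For the second bound, fix $\bar s=n(w)\ge2$. We claim that $P(\bar s,\ell)\le\bar s$ for all $\ell\le\bar s$. This is immediate if $\sqrt{\bar s+\ell}\le\ell$. Otherwise $\ell^2<2\bar s$, so $(2+\ell)^2\le4(\bar s+\ell)$ and
$$P(\bar s,\ell)-\bar s=\ell\big(2+\ell-2\sqrt{\bar s+\ell}\big)\le0.$$
Since also $\psi<0$ above $\bar s$, the comparison principle applies to $(s-\bar s)_+$ on $[0,w]$. This proves (18).

**A lower barrier.** Let $g(n)=\min\{n^2/9,n\}$. For $w\ge w_0$ put
$$z(w)=\Phi_{w-n(w)}\big(g(n(w))\big).$$
Inequality (16) says that $s(T)\ge z(T)$. At the starting point,
$$z(w_0)=\Phi_{w_0-2}(4/9)\le\Phi_{w_0-2}(\sigma(2))=\sigma(w_0)\le s(w_0).$$
By (17), $z'=\psi(z)+\partial_s\Phi\cdot\gamma(n)\ell^2$ almost everywhere, where
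$$\gamma(n)=\frac{g'(n)-\psi(g(n))}{n^2}=\begin{cases}(8n/9-2)/n^2&\text{if }n<9,\\(2\sqrt n-1)/n^2&\text{if }n\ge9.\end{cases}$$
We have $\gamma(n)\le2/(3n)$ for all $n\ge2$, and $\gamma(n)\le8/81<1/10$ for $n<9$.

It suffices to show that $m\ge\max\{\gamma(n),0\}$ at every pooled point $w\ge w_0$ where $s<z$. Then (14) and (17) show that $(z-s)_+$ is nonincreasing, hence zero.

*Case 1: $y>0$.* We have $2p\sqrt s\le s(c)+\ell+s$ and $2py=s(c)+s-\ell^2$. The denominator in (14) is therefore at most
$$2s(c)+2s+2\ell-\ell^2\le2s(c)+2s+1 .$$
If $p\ge1$, then (18) gives $m\ge3/(4n+1)\ge2/(3n)$. If $p<1$, then $s(c)<1$ and $\frac12<s=\ell+y^2\le p<1$. This gives $m\ge2/5\ge2/(3n)$.

*Case 2: $y=0$.* Here $s=\ell\in[1,n]$, and $m=(2\sqrt\ell-1)/\ell^2$ is positive and decreasing in $\ell$. If $n\ge9$, then $m\ge\gamma(n)$. If $n<9$ and $\ell\le5$, then $m>1/10>\gamma(n)$.

Finally, suppose that $5<\ell\le n<9$, and put $j=n-\ell\le\ell$. Then
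$$c^3\ge n(c)^3=n^3-\ell^3\ge7j^3 .$$
So $c\ge3j/2$, and $w-n=c-j\ge j/2$. Since $g(n)\le n$ and $\psi\le-2$ on $[4,\infty)$, we get $z\le\max\{4,n-j\}=\ell=s$. This situation therefore does not arise where $s<z$. ∎
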